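\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\norm}[1]{\|#1\|_2}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[PhaseLift attains the photon limit]{PhaseLift Attains the Photon Limit for Phase Retrieval from Coded Diffraction Patterns}
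\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the statistical error of PhaseLift for coded diffraction patterns (CDP), including its leading constant. Suppose that a unit signal in $\C^n$ is observed through $L\ge C\log n$ random masks, with $N\ge n$ photons in total. We prove that PhaseLift with a shifted Poisson likelihood has mean squared error $O(n/N)$. There is no logarithmic loss, even when most detector pixels record nothing. If $L/\log n$ and $N/n$ are large, the shift is small, and every entry of the signal is small, then the error is $(1+o(1))n/N$. No estimator and no linear optical system with the same photon budget does better, even with a reference beam. For Gaussian noise of variance $\sigma^2$, we prove that least-squares PhaseLift has mean squared error $O(\sigma^2/L)$, and that it attains the minimax value $(1+o(1))\sigma^2/L$ under analogous conditions. This answers a question of Huang, Wen and Zhang. The proofs use the solution of the convex program as the covariance of a Gaussian measure in a variational inequality.
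\end{abstract}

\maketitle

\section{Introduction}
\subsection{Problem setup}
Let $n\ge2$ and let $x_0\in\C^n$ be an unknown unit vector. In the coded diffraction pattern (CDP) model \cite{CLS,GKK}, the signal is modulated by known masks $d_1,\dots,d_L\in\C^n$, and the Fourier intensities of each modulated copy are recorded. Put $m=nL$ and
\[
a_j=\diag(d_l)f_k,\qquad f_k(t)=e^{2\pi\ii kt/n},\qquad j=(k,l),\quad 1\le k\le n,\ 1\le l\le L .
\]
The data are $y_j=|a_j^*x_0|^2+w_j$. We consider two noise models. In both, the $y_j$ are independent given the masks. In the \emph{Poisson model},
\begin{equation}\label{eq:poisson}
y_j=\frac mN\,Y_j,\qquad Y_j\sim\mathrm{Poisson}\Big(\frac Nm|a_j^*x_0|^2\Big),
\end{equation}
where $N$ is the expected total number of photons for masks of unit mean power. In the \emph{Gaussian model},
\begin{equation}\label{eq:gauss}
w_j\sim\mathcal N(0,\sigma^2).
\end{equation}

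PhaseLift estimates $X_0=x_0x_0^*$ by fitting a positive semidefinite matrix to the data. For \eqref{eq:poisson} we fix $\theta>0$ and solve the convex program
\begin{equation}\label{mod:poisson}
\min_{X\succeq0}\ \sum_{j=1}^m\Big[a_j^*Xa_j-(y_j+\theta)\log(a_j^*Xa_j+\theta)\Big].
\end{equation}
At $\theta=0$ the objective is the negative log-likelihood used in the experiments of \cite{CLS}. The shift by $\theta$ is a standard device in tomography \cite{YF}. For \eqref{eq:gauss} we solve
\begin{equation}\label{mod:ls}
\min_{X\succeq0}\ \sum_{j=1}^m(a_j^*Xa_j-y_j)^2,
\end{equation}
either as it stands \cite{Sol} or with the added constraint $\tr X\le1$ \cite{HWZ}. Our results cover both versions.

We write $\hat X$ for any minimizer and $\hat x$ for a unit leading eigenvector of $\hat X$. The error is $\dist(\hat x,x_0)=\min_{|\lambda|=1}\norm{\hat x-\lambda x_0}$. This paper addresses the following question.

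\emph{How much accuracy do coded diffraction and PhaseLift lose, compared with the best possible measurement system and the best possible estimator?}

\subsection{Motivation}
Huang, Wen and Zhang \cite{HWZ} analyzed the trace-constrained program \eqref{mod:ls} under sub-Gaussian noise. For $L\ge C\log^2n$ they give the bound
\begin{equation}\label{eq:hwz}
\dist(\hat x,x_0)\le C\Big(\frac{\sigma\log^2n}{\sqrt L}\Big)^{1/2}.
\end{equation}
They also give a minimax lower bound of order $\sigma/(\sqrt L\log n)$ for polylogarithmic $L$, and ask whether the rate $\sigma/\sqrt L$ can be attained.

In X-ray and electron imaging the main source of noise is photon or electron counting, and radiation damage limits $N$. Huang and Li \cite{HL} observed numerically that PhaseLift tolerates Poisson noise in the CDP model, and left guarantees as an open problem. Constants matter here, since a factor in the mean squared error is the same factor in the required dose. A loss could come from the missing phases, from the limited randomness of the masks, or from relaxing about $2n$ real unknowns to $n^2$.

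Bounds for adversarial noise cannot answer these questions. Even the bound $C\norm w/\sqrt m$ conjectured in \cite{Sol} is of order $\sqrt{m/N}$ for \eqref{eq:poisson} and of order $\sigma$ for \eqref{eq:gauss}. Both exceed the true error by a factor $\sqrt L$.

\subsection{Related work}
\subsubsection{Phase retrieval based on random measurements}
For independent Gaussian vectors $a_j$, PhaseLift was analyzed in \cite{CSV,CL}. Chen and Cand\`es \cite{CC} obtained order-optimal Poisson bounds for a nonconvex method when the counts are large. Least-squares and spectral estimators for small counts are studied in \cite{HLN,DKRS}. These analyses rely on independent measurement vectors and leave the constants unspecified. Cram\'er--Rao bounds for phase retrieval appear in \cite{BCMN}.

\subsubsection{Phase retrieval from structured measurements}
Exact recovery of a fixed signal by PhaseLift was proved for $O(\log^4n)$ masks in \cite{CLS}, for $O(\log^2n)$ masks in \cite{GKK}, and for $O(\log n)$ masks in \cite{HL}. For adversarial noise, \cite{HWZ} gives an error proportional to the square root of the noise level. Cai, Jin, Wu and Xia \cite{CJWX} improved this to $O(\log^2n\cdot\norm w/\sqrt m)$. A Gauss--Newton method is analyzed under bounded noise in \cite{HW}. We know of no published result that gives the optimal Poisson rate for CDP, or the leading constant of the error of PhaseLift in either noise model.

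\subsection{Our contributions}
We use the following mask model.

\begin{assumption}\label{assump}
The entries of the masks are independent copies of a complex random variable $d$ with
\[
\E d=0,\qquad\E d^2=0,\qquad\E|d|^2=1,\qquad|d|\le M.
\]
If $|d|$ is not almost surely constant, every unit vector is called \emph{admissible}. If $|d|=1$ almost surely, a unit vector $x_0$ is called admissible when $\|x_0\|_\infty\le1/4$.
\end{assumption}

After normalization, this includes the masks of \cite{HWZ}, such as octanary masks. It also includes pure phase masks, which absorb no light. Phase masks need a restriction on $x_0$, because they cannot distinguish two standard basis vectors. Assumption \ref{assump} is in force throughout, and constants may depend on $\theta$ and on the law of $d$.

Our first result gives the optimal rate for all signals, down to $N=n$.

\begin{theorem}\label{th:rate}
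Let $L\ge C\log n$. With probability at least $1-n^{-10}$, the masks have the following property. For every admissible $x_0$, every $N\ge n$ and every $0\le t\le N$, the solutions of \eqref{mod:poisson} in the Poisson model satisfy
\[
\dist(\hat x,x_0)+\|\hat X-X_0\|_*\le C\sqrt{\frac{n+t}N}
\]
with probability at least $1-2e^{-t}$ over the counts.
\end{theorem}

Our main result identifies the constant. Let $\zeta$ be exponential with mean one, and set
\[
\mu_p=\E\Big(\frac{\zeta}{\zeta+\theta}\Big)^p,\qquad\kappa(\theta)=\frac{\mu_2}{\mu_1^2}.
\]
Since $\mu_2-\mu_1^2\le\E\,\theta^2/(\zeta+\theta)^2\le\theta$, we have $\kappa(\theta)=1+O(\theta)$ as $\theta\to0$.

\begin{theorem}\label{th:sharp}
For every $\delta>0$ there is a constant $C_\delta$ such that the following holds. Let $L\ge C_\delta\log n$. With probability at least $1-n^{-10}$ over the masks, for every $N\ge C_\delta n$ and every unit $x_0$ with $\|x_0\|_\infty\le1/C_\delta$, the program \eqref{mod:poisson} in the Poisson model satisfies
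\[
\Big|\frac Nn\,\E\big[\dist^2(\hat x,x_0)\,\big|\,\{d_l\}\big]-\kappa(\theta)\Big|\le\delta .
\]
\end{theorem}

The bound on $\|x_0\|_\infty$ does not depend on $n$. It only says that no single pixel holds more than a fixed share of the energy. The Gaussian counterpart is as follows.

\begin{theorem}\label{th:gauss}
Fix an admissible $x_0$, and consider \eqref{mod:ls} in the Gaussian model. Each of the following statements holds with probability at least $1-2n^{-10}$ over the masks.
\begin{itemize}
\item[(i)] Let $L\ge C\log n$. For all $\sigma>0$ and $t\ge0$, with probability at least $1-3e^{-t}$ over the noise,
\[
\dist(\hat x,x_0)+\|\hat X-X_0\|_*\le C\frac{\sigma}{\sqrt L}\sqrt{1+\frac tn}.
\]
\item[(ii)] Let $\delta>0$, $L\ge C_\delta\log n$ and $\|x_0\|_\infty\le1/C_\delta$. For all $0<\sigma^2\le L/C_\delta$,
\[
\Big|\frac{L}{\sigma^2}\,\E\big[\dist^2(\hat x,x_0)\,\big|\,\{d_l\}\big]-1\Big|\le\delta .
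\]
\end{itemize}
\end{theorem}

\begin{remark}
Part (i) answers the question of \cite{HWZ} for the very program to which \eqref{eq:hwz} refers. Its proof only uses $\E e^{v^\top w}\le e^{\sigma^2\norm v^2/2}$ for $v\in\R^m$, so it covers sub-Gaussian noise. For a signal of general norm and $\E|d|^2=\nu$, rescaling turns the mean squared error in (ii) into $\sigma^2/(\nu^2L\norm{x_0}^2)$.
\end{remark}

The matching lower bound holds for arbitrary measurement vectors.

\begin{theorem}\label{th:lower}
Let $\gamma\ge\sqrt{8\log(2n)/n}$. Let $c_j\in\C^n$ and $e_j\in\C$ be any finite families. Suppose that the observations are independent and follow one of these models:
\begin{itemize}
\item[(i)] $Y_j\sim\mathrm{Poisson}(|c_j^*x_0+e_j|^2)$, where $\sum_j\norm{c_j}^2\le nN$;
\item[(ii)] $Y_j\sim\mathcal N(|c_j^*x_0|^2,\sigma^2)$, where $\sum_j\norm{c_j}^4\le n^2\sigma^2N$.
\end{itemize}
Then every estimator $\tilde x$ satisfies
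\[
\sup_{\norm{x_0}=1,\ \|x_0\|_\infty\le\gamma}\E\dist^2(\tilde x,x_0)\ge\frac{n-2}{N+2n+1}.
\]
\end{theorem}

\begin{remark}
Model (i) includes every passive linear optical system that receives $N$ signal photons, with reference waves $e_j$ of any strength. When $1\ll n\ll N$, the bound is $(1-o(1))n/N$. Theorem \ref{th:sharp} attains it as $\theta\to0$, so random phase masks and PhaseLift match ideal holography to leading order. The best mean infidelity of any quantum measurement on $N$ copies of a pure state is $(n-1)/(N+n)$ \cite{BM}, which has the same leading term.

For CDP, model (ii) applies with $N=(1+o(1))m/\sigma^2$ with high probability, and with $N=m/\sigma^2$ for phase masks. Thus the constant in Theorem \ref{th:gauss}(ii) is also optimal.
\end{remark}

The main difficulty is that $\hat X$ need not have low rank. Bounding the noise by matrix concentration would cost a factor $\sqrt{\log n}$. We instead write $\hat X$ as a rank-one matrix plus a matrix $W\succeq0$. We then represent the nonlinear dependence of the likelihood equations on $W$ \emph{exactly}, as the mean of a bounded function of a Gaussian vector with covariance $W+\eps I/n$. The entropy cost of this representation is at most $n\tr W/\eps$, whatever the rank of $W$.

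\subsection{Notations}
The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Coordinates of $u\in\C^n$ are written $u(t)$. The subscript $j$ is reserved for measurements: for a vector $u\in\C^n$ and a Hermitian matrix $H$,
\[
u_j=a_j^*u,\qquad H_j=a_j^*Ha_j,\qquad\text{and}\qquad\av{F_j}=\frac1m\sum_{j=1}^mF_j .
\]
We put
\[
z_j=a_j^*x_0,\qquad b_j=|z_j|^2+\theta,\qquad\alpha_j=\norm{a_j}^2/n\le M^2,\qquad P=I-x_0x_0^* .
\]
In the Gaussian model we define $N=m/\sigma^2$, and in both models $\eps=\sqrt{n/N}$. The circular complex Gaussian law with mean $u$ and covariance $\Sigma$ is $\CN(u,\Sigma)$.

\subsection{Organization}
Section \ref{sec:pre} develops the properties of the masks and the tools for the noise. Section \ref{sec:proofs} proves the four theorems, and Section \ref{sec:disc} lists what remains open. Two lemmas on the masks are proved in Appendix \ref{sec:app}.

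\section{Preliminaries}\label{sec:pre}
\subsection{A uniform law and robust injectivity}
Let $a$ be a measurement vector formed from a fresh mask and a uniformly random frequency. For $R\ge1$, let $\G_R$ be the event that
\[
\big\|\av{a_ja_j^*}-I\big\|\le\frac1R
\qquad\text{and}\qquad
\sup_{\norm u\le R}\big|\av{e^{\ii\re u_j}}-\E e^{\ii\re a^*u}\big|\le\frac1R .
\]

\begin{lemma}\label{le:law}
If $L\ge C_R\log n$, then $\PP(\G_R)\ge1-n^{-10}$.
\end{lemma}

The proof is in Appendix \ref{sec:app}. Cherapanamjeri and Nelson \cite{CN} proved a law of this kind for polylogarithmically many Hadamard transforms with Gaussian masks.

Call a sequence of deterministic mask families \emph{regular} if its $i$th member lies in $\G_{R_i}$, where $R_i\to\infty$. Along such a sequence $n$, $L$ and all other objects may vary, and we suppress the index. A sequence of matrices $W\succeq0$ is called bounded if $\tr W$ is bounded. The limits below hold for every bounded sequence. They therefore hold uniformly over bounded sets, and may be applied to data-dependent arguments.

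\begin{lemma}\label{le:limit}
Along a regular sequence, let $x_0$ be unit vectors, and let $u,r\in\C^n$ and $W\succeq0$ be bounded.
\begin{itemize}
\item[(i)] The empirical laws of $(z_j,u_j,r_j,W_j)$ and the laws of $(a^*x_0,a^*u,a^*r,a^*Wa)$ are tight. If one of them converges along a subsequence, the other has the same limit.
\item[(ii)] $\displaystyle\lim_{\gamma\to0}\ \limsup\ \sup\big\{\av{|v_j|^2\one_{j\in J}}:\norm v\le1,\ |J|\le\gamma m\big\}=0$.
\item[(iii)] Suppose that $\|x_0\|_\infty\to0$. Then $\av{|\alpha_j-1|}\to0$. If also $u,r\perp x_0$ and $Wx_0=0$, then in every limit in (i) the first coordinate is $\CN(0,1)$ and is independent of the others.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Tightness follows from $\av{a_ja_j^*}\preceq2I$ and $\E aa^*=I$. For $g\sim\CN(0,W)$, $v\in\C^n$ and $\lambda\ge0$,
\begin{equation}\label{eq:FL}
e^{\ii\re a^*v-\lambda a^*Wa}=\E_g\,e^{\ii\re a^*(v+2\sqrt\lambda g)} .
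\end{equation}
Since $\E\norm g^2=\tr W$ is bounded, the empirical and population means of \eqref{eq:FL} differ by $o(1)$ for bounded $v$. Take for $v$ the complex linear combinations of $x_0,u,r$. The resulting Fourier--Laplace transforms determine the limit.

(ii) Otherwise, along a subsequence, there are unit vectors $v$ and sets $J$ with $|J|/m\to0$ and $\av{|v_j|^2\one_{j\in J}}\ge c>0$. We may assume that the laws of $a^*v$ converge. Their fourth moments are bounded, so the limit has second moment one. By (i) the empirical laws have the same limit, and $\av{|v_j|^2}\to1$. Hence the $|v_j|^2$ are uniformly integrable, a contradiction.

(iii) Here $n\to\infty$, so the first claim follows from (i) with $W=I/n$. For $p\in\C$ put $\varphi(p)=\E e^{\ii\re(\bar dp)}$. The moment assumptions give
\begin{equation}\label{eq:cf}
\varphi(p)-e^{-|p|^2/4}=O(|p|^3),\qquad\nabla\big(\varphi(p)-e^{-|p|^2/4}\big)=O(|p|^2).
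\end{equation}
Thus, for bounded $p$ and $q$,
\[
\varphi(p+q)=\varphi(p)\,e^{-|q|^2/4-\re(\bar pq)/2}+O\big(|q|(|p|^2+|q|^2)\big).
\]
Let $v\perp x_0$ be bounded and fix $\lambda\in\C$. Take $p=\overline{f_k(t)}v(t)$ and $q=\lambda\overline{f_k(t)}x_0(t)$, and multiply over $t$. All partial products are bounded by Cauchy--Schwarz. Averaging over $k$ gives
\[
\E e^{\ii\re a^*(\lambda x_0+v)}=e^{-|\lambda|^2/4}\,\E e^{\ii\re a^*v}+O(\|x_0\|_\infty).
\]
In \eqref{eq:FL} we have $g\perp x_0$, so the limiting transform factorizes.
\end{proof}

\begin{lemma}[Robust injectivity]\label{le:inj}
There are $R_0,c>0$ such that on $\G_{R_0}$ the following holds. For every admissible $x_0$ and every $X\succeq0$, the matrix $H=X-X_0$ satisfies $|H_j|\ge c\|H\|_*$ for at least $cm$ indices $j$.
\end{lemma}

\begin{proof}
The matrix $H$ has at most one negative eigenvalue. Hence $H=H_+-hh^*$, where $H_+$ is its positive part, and $\|H\|_*\le|\tr H|+2\|H\|_F$. If $\Lambda$ is the diagonal part of $H$, then
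\[
\E(a^*Ha)^2=(\tr H)^2+\|H-\Lambda\|_F^2+(\E|d|^4-1)\|\Lambda\|_F^2 .
\]
When $|d|$ is not constant, this is at least $c\|H\|_*^2$.

Suppose instead that $\|x_0\|_\infty\le1/4$, and put $s=|\tr H|+\|H-\Lambda\|_F$. Since $PHP\succeq0$,
\[
\|PHP\|_F\le\tr H-x_0^*Hx_0\le s+\|\Lambda\|_F/4 .
\]
The diagonal of $H-PHP=X_0H+PHX_0$ has Euclidean norm at most $\|H\|_F/2\le(s+\|\Lambda\|_F)/2$. Adding the two bounds gives $\|\Lambda\|_F\le6s$. So again $\E(a^*Ha)^2\ge c\|H\|_*^2$.

The spectral decomposition of $H$ gives $\E(a^*Ha)^4\le C\|H\|_*^4$. By the Paley--Zygmund inequality, there is $c>0$ with $\PP(|a^*Ha|\ge2c\|H\|_*)\ge2c$. If the lemma failed for this $c$ and every $R_0$, there would be a regular sequence of counterexamples with $\|H\|_*=1$. This contradicts Lemma \ref{le:limit}(i) for $(h,H_+)$ and the portmanteau theorem.
\end{proof}

The next lemma shows that the part of $\hat X$ orthogonal to $x_0$ does not bias the leading eigenvector.

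\begin{lemma}\label{le:decouple}
Assume all the hypotheses of Lemma \ref{le:limit}(iii). Let $s\in\R$ be bounded, and let $\omega$ be a fixed bounded continuous function on $[0,\infty)$. For $K\ge1$ put
\[
\psi_j=\min\big\{1,(K+1-|z_j|-|u_j|-|r_j|-W_j)_+\big\}.
\]
Then $\psi_j<1$ for at most $Cm/K$ indices, and the upper limit of
\[
\Big|\av{\psi_j\,\omega(|z_j|^2)\big(2\re(\bar z_ju_j)+s|z_j|^2+W_j\big)\re(\bar z_jr_j)}-\E[\zeta\omega(\zeta)]\re(r^*u)\Big|
\]
is at most $CK^{-1/4}$.
\end{lemma}

\begin{proof}
The first claim is Markov's inequality. For the second, pass to a subsequence along which $s$ converges and the empirical laws converge to the law of $(Z,U,U',V)$. The function being averaged is bounded and continuous.

The phase of $Z$ is uniform and independent of $(|Z|,U,U',V)$. Averaging over this phase removes the terms containing $s$ and $V$, and leaves $\E[\psi\,\omega(|Z|^2)|Z|^2\re(U\overline{U'})]$. By Lemma \ref{le:limit}(i), $U$ and $U'$ have bounded fourth moments and $\E U\overline{U'}=\lim r^*u$. By H\"older's inequality, removing $\psi$ costs at most $CK^{-1/4}$. Independence finishes the proof.
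\end{proof}

The last property of the masks is needed only for least squares. It is proved in Appendix \ref{sec:app}.

\begin{lemma}\label{le:bright}
Fix a unit vector $x_0$. With probability at least $1-n^{-10}$, for all integers $K\ge0$,
\[
\big\|\av{|z_j|^2\one_{|z_j|\ge K}\,a_ja_j^*}\big\|\le Ce^{-cK^2}+C\frac{\log n}L .
\]
\end{lemma}

\subsection{A variational inequality}
From now on the masks are fixed. The following is the standard PAC-Bayesian inequality. Its use with Gaussian measures goes back to Catoni and coauthors; see \cite{AC,Oli}.

\begin{lemma}\label{le:pac}
Fix a probability measure $\Pi$, real measurable functions $F_1,\dots,F_m$ on its sample space, and $\beta>0$, $t\ge0$. In the Poisson model, suppose that $|F_j|\le B$. Then with probability at least $1-e^{-t}$, simultaneously for all probability measures $Q$,
\[
\av{w_j\,\E_QF_j}\le\beta e^{\beta B}\av{|z_j|^2\,\E_QF_j^2}+\frac{\KL(Q\|\Pi)+t}{\beta N}.
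\]
In the Gaussian model the same holds for unbounded $F_j$, with the first term on the right replaced by $\beta\av{\E_QF_j^2}$.
\end{lemma}

\begin{proof}
In the Poisson model,
\[
\log\E e^{\beta N\av{w_jF_j}}=N\av{|z_j|^2(e^{\beta F_j}-1-\beta F_j)}\le N\beta^2e^{\beta B}\av{|z_j|^2F_j^2}=:V .
\]
In the Gaussian model the same bound holds with $V=N\beta^2\av{F_j^2}$. By Fubini's theorem and Markov's inequality, $\E_\Pi\exp(\beta N\av{w_jF_j}-V)\le e^t$ with probability at least $1-e^{-t}$. Now use $\E_QG\le\KL(Q\|\Pi)+\log\E_\Pi e^G$.
\end{proof}

We will use the formulas
\begin{equation}\label{eq:KL}
\begin{aligned}
\KL\big(\CN(u,\eta I/n)\,\|\,\CN(0,\eta I/n)\big)&=n\norm u^2/\eta,\\
\KL\big(\CN(0,W+\eta I/n)\,\|\,\CN(0,\eta I/n)\big)&\le n\tr W/\eta .
\end{aligned}
\end{equation}
For $p,q\in\C$, $\rho\ge2\theta$ and $g\in\C^n$, define
\[
\rho(p,q)=|p|^2+|q|^2+2\theta,\qquad\phi(p,q)=\frac{|p|^2-|q|^2}{\rho(p,q)},
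\]
\[
\chi_j(\rho,g)=\frac{\rho}{\rho-\eps\alpha_j}\exp\Big(-\frac{|g_j|^2}{\rho-\eps\alpha_j}\Big).
\]

\begin{lemma}\label{le:test}
Suppose that $\eps M^2\le\theta$.
\begin{itemize}
\item[(i)] If $W\succeq0$ and $g\sim\CN(0,W+\eps I/n)$, then $\E\chi_j(\rho,g)=\rho/(\rho+W_j)$.
\item[(ii)] $|1-\chi_j(\rho,g)|\le\min\{1,4(|g_j|^2+\eps\alpha_j)/\rho\}$.
\item[(iii)] $|z|\,|\phi(z+p,z+q)|\le2(|p|+|q|)$ for all $z,p,q\in\C$.
\item[(iv)] For fixed $v,v'\ge0$, the real second derivatives of
\[
(p,q)\mapsto\frac{|p|^2+v-|q|^2-v'}{\rho(p,q)+v+v'}
\]
are bounded by $C/\rho(p,q)$.
\end{itemize}
\end{lemma}

\begin{proof}
The variable $|g_j|^2$ is exponential with mean $W_j+\eps\alpha_j$, which gives (i). Part (ii) follows from $\rho-\eps\alpha_j\ge\rho/2$.

Part (iii) is clear if $|p|+|q|\ge|z|/2$, because $|\phi|\le1$. Otherwise $\rho=\rho(z+p,z+q)\ge|z|^2/2$, and we use $|\phi(z+p,z+q)|\le|p-q|\sqrt{2/\rho}$.

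In (iv), let $D$ be the denominator. The numerator has modulus at most $D$. Both have gradient at most $2\sqrt D$ and bounded Hessian, so the quotient rule gives the bound $C/D$.
\end{proof}

\section{Proof of Main Results}\label{sec:proofs}
Throughout, $H=\hat X-X_0$ and $\tau=\|H\|_*$. We take $R_0\ge2$, so both programs are coercive on $\G_{R_0}$ and have minimizers. First-order perturbation theory for the simple leading eigenvalue of $X_0$ gives
\begin{equation}\label{eq:eig}
\dist(\hat x,x_0)\le C\tau,\qquad\dist(\hat x,x_0)=\norm{PHx_0}+O(\tau^2).
\end{equation}

\subsection{Proof of Theorem \ref{th:rate}}
We work on $\G_{R_0}$.

\emph{Step 1: optimality.} Let $X'\succeq0$. The objective in \eqref{mod:poisson} is convex on the segment from $\hat X$ to $X'$ and is smallest at $\hat X$. Its derivative at the midpoint is therefore nonnegative. This reads
\begin{equation}\label{eq:mid}
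\av{\Big(\frac{\hat X_j+X_j'}2-|z_j|^2\Big)\Gamma_j}\le\av{w_j\Gamma_j},\qquad
\Gamma_j=\frac{\hat X_j-X'_j}{\hat X_j+X'_j+2\theta}\in(-1,1).
\end{equation}
In this subsection we take $X'=X_0$, which gives
\begin{equation}\label{eq:basic}
\Delta:=\av{\frac{H_j^2}{2b_j+H_j}}\le2\av{w_j\Gamma_j}.
\end{equation}

The total count $N\av{y_j}$ is Poisson with mean at most $2N$. With probability at least $1-e^{-N}$ we thus have $\av{y_j}\le6$, and so
\begin{equation}\label{eq:mass}
\av{|w_j|}\le8 .
\end{equation}
Assume \eqref{eq:mass}. At least half of $cm$ indices given by Lemma \ref{le:inj} have $|z_j|^2\le4/c$, because $\av{|z_j|^2}\le2$. Hence $\Delta\ge c'\tau^2/(1+\tau)$. Since \eqref{eq:basic} gives $\Delta\le16$, we conclude that
\begin{equation}\label{eq:tau}
\tau\le C,\qquad\tau^2\le C\Delta .
\end{equation}
This proves the theorem when $\eps M^2>\theta$. Assume from now on that $\eps M^2\le\theta$.

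\emph{Step 2: decomposition.} Define $u$ by $x_0+u=\hat Xx_0/(x_0^*\hat Xx_0)^{1/2}$, with $x_0+u=0$ if the denominator vanishes. Taking a Schur complement gives
\begin{equation}\label{eq:dec}
\hat X=(x_0+u)(x_0+u)^*+W,\qquad W\succeq0,\qquad Wx_0=0,\qquad x_0^*u\in\R .
\end{equation}
We have $\tr W\le\tr(PHP)\le\tau$. Also $\norm u\le C\tau$. This is clear from the definition if $\tau\le1/2$, and follows from $\norm{x_0+u}^2\le1+\tau$ otherwise.

Next, $0\le W_j\le|H_j|+2|z_j||u_j|$. The function $v\mapsto\min\{\sqrt{b_j},v/\sqrt{b_j}\}$ is nondecreasing and subadditive. Therefore
\begin{equation}\label{eq:Wbound}
\min\Big\{b_j,\frac{W_j^2}{b_j}\Big\}\le2\min\Big\{b_j,\frac{H_j^2}{b_j}\Big\}+8|u_j|^2\le\frac{6H_j^2}{2b_j+H_j}+8|u_j|^2 .
\end{equation}

\emph{Step 3: the noise term.} Let $K\ge1$ be a constant to be chosen. Under $Q$, take independent vectors
\[
h\sim\CN(u,K\eps^2I/n),\qquad g\sim\CN(0,W+\eps I/n).
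\]
Let $\Pi$ be the same law with $u=0$ and $W=0$. With $\phi$ and $\rho$ evaluated at $(z_j+h_j,z_j)$, put
\[
F_j(h,g)=\phi+(1-\phi)\big(1-\chi_j(\rho,g)\big).
\]
These functions do not depend on the counts, and $|F_j|\le3$. By Lemma \ref{le:test}(i),
\[
\E_gF_j=\frac{|z_j+h_j|^2+W_j-|z_j|^2}{\rho(z_j+h_j,z_j)+W_j}.
\]
At $h=u$ this equals $\Gamma_j$. Taylor's formula and Lemma \ref{le:test}(iv) give $|\E_QF_j-\Gamma_j|\le CK\eps^2$.

Since $\rho\ge b_j$, parts (ii) and (iii) of Lemma \ref{le:test} give
\[
|z_j|^2\E_QF_j^2\le C\big(|u_j|^2+K\eps^2+\min\{b_j,W_j^2/b_j\}\big).
\]
By \eqref{eq:tau} and \eqref{eq:Wbound}, the average of the right side is at most $C(\Delta+K\eps^2)$.

Apply Lemma \ref{le:pac} with $\beta\le1$. Together with \eqref{eq:KL}, \eqref{eq:basic} and \eqref{eq:mass}, it yields
\[
\Delta\le CK\eps^2+C\beta\Delta+\frac{C\Delta}{\beta K}+\frac{C\eps\sqrt\Delta}{\beta}+\frac{2t}{\beta N},
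\]
where $C$ does not depend on $\beta$ or $K$. Choose $\beta$ small and then $K$ large, so that the second and third terms sum to at most $\Delta/2$. Then
\begin{equation}\label{eq:rate}
\tau^2+\Delta\le C\,\frac{n+t}N
\end{equation}
with probability at least $1-e^{-t}-e^{-N}$. The theorem follows from \eqref{eq:eig} and Lemma \ref{le:law}. \qed

\subsection{Proof of Theorem \ref{th:sharp}}
It suffices to prove that $\eps^{-2}\E\dist^2(\hat x,x_0)\to\kappa(\theta)$ along every regular sequence with $\eps\to0$ and $\|x_0\|_\infty\to0$. Indeed, for each $\delta$ there is then an $R$ such that the conclusion holds on $\G_R$ whenever $N\ge Rn$ and $\|x_0\|_\infty\le1/R$, and Lemma \ref{le:law} applies. Note that $n\to\infty$ along such a sequence.

\emph{Step 1: the linear approximation.} Define
\[
S=\av{w_jz_ja_j/b_j},\qquad u_\star=PS/\mu_1 .
\]
Since $\E w_j^2=m|z_j|^2/N$, Lemma \ref{le:limit}(iii) gives
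\begin{equation}\label{eq:var}
\E\norm{u_\star}^2=\frac1{\mu_1^2N}\av{\frac{|z_j|^4}{b_j^2}\big(n\alpha_j-|z_j|^2\big)}=(\kappa(\theta)+o(1))\eps^2 .
\end{equation}
Independent centered vectors satisfy
\[
\E\Big\|\sum_i\xi_i\Big\|_2^4\le3\Big(\sum_i\E\norm{\xi_i}^2\Big)^2+\sum_i\E\norm{\xi_i}^4 .
\]
A Poisson variable of mean $\lambda$ has fourth central moment $\lambda+3\lambda^2$. Hence
\[
\E\norm{u_\star}^4\le C\big(\eps^4+n^2/N^3+n^2/(mN^2)\big)\le C\eps^4 .
\]

With $u$ as in \eqref{eq:dec}, let $r=Pu-u_\star$. We will show that
\begin{equation}\label{eq:goal}
\norm r/\eps\to0\quad\text{in probability}.
\end{equation}
This implies the theorem. Indeed, $PHx_0=Pu+O(\tau^2)$, so \eqref{eq:eig} and \eqref{eq:rate} show that $(\dist(\hat x,x_0)-\norm{u_\star})/\eps\to0$ in probability. Both $\norm{u_\star}/\eps$ and $\dist(\hat x,x_0)/\eps$ have bounded fourth moments, the latter by Theorem \ref{th:rate} and $\dist^2\le2$. So their second moments have the same limit, which is given by \eqref{eq:var}.

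Fix $K_0$. We restrict to the event on which \eqref{eq:mass} holds and $\tau^2+\Delta+\norm{u_\star}^2\le K_0\eps^2$. Its probability is eventually as close to one as we like if $K_0$ is large. Constants may now depend on $K_0$. In particular, $\norm u+\norm r+\tr W\le C\eps$.

We apply \eqref{eq:mid} to a competitor that keeps the same $W$:
\[
X'=(x_0+u-r)(x_0+u-r)^*+W .
\]
Write $\bar H_j=(\hat X_j+X_j')/2-|z_j|^2$. For $v\in\C^n$ put $\ell_j(v)=\re(\bar z_jv_j)/b_j$, and abbreviate $\ell_j=\ell_j(r)$. Since $r\perp x_0$,
\begin{equation}\label{eq:lin}
\av{w_j\ell_j}=\re(r^*S)=\mu_1\re(r^*u_\star).
\end{equation}

\emph{Step 2: the left side of \eqref{eq:mid}.} We claim that
\begin{equation}\label{eq:drift}
\av{\bar H_j\Gamma_j}=\mu_1\re\big(r^*(Pu-r/2)\big)+o(\eps^2).
\end{equation}
Put $v=Pu-r/2$. Let $\psi_j$ be the cutoff of Lemma \ref{le:decouple} for $v/\eps$, $r/\eps$ and $W/\eps$. Where $\psi_j>0$,
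\[
\bar H_j=2\re(\bar z_jv_j)+2(x_0^*u)|z_j|^2+W_j+O_K(\eps^2),\qquad\Gamma_j=\ell_j+O_K(\eps^2).
\]
Lemma \ref{le:decouple} with $\omega(\zeta)=1/(\zeta+\theta)$ shows that $\av{\psi_j\bar H_j\Gamma_j}$ is within $(CK^{-1/4}+o(1))\eps^2$ of $\mu_1\re(r^*v)$.

For the other indices, let $\hat b_j=\hat X_j+\theta$, $b_j'=X_j'+\theta$ and $\bar b_j=(\hat b_j+b_j')/2$. The square roots of $\hat b_j$ and $b_j'$ differ by at most $|r_j|$. Hence
\[
|\bar b_j^{1/2}-\hat b_j^{1/2}|\le|r_j|,\qquad\bar b_j^{1/2}|\Gamma_j|\le|r_j| .
\]
Moreover $b_j^{1/2}\le(2\bar b_j)^{1/2}+|u_j|$. Factoring $\bar H_j=\bar b_j-b_j$ as a difference of squares, we obtain
\[
|\bar H_j\Gamma_j|\le C\big(|\hat b_j^{1/2}-b_j^{1/2}|+|r_j|\big)\big(|u_j|+|r_j|\big).
\]
The first bracket has mean square at most $C(\Delta+\eps^2)\le C\eps^2$. At most $Cm/K$ indices have $\psi_j<1$. By Cauchy--Schwarz and Lemma \ref{le:limit}(ii),
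\[
\lim_{K\to\infty}\limsup\ \eps^{-2}\av{(1-\psi_j)|\bar H_j\Gamma_j|}=0 .
\]
This proves \eqref{eq:drift}.

\emph{Step 3: the bounded part of the noise.} Fix a smooth function $T:\R\to[-2,2]$ with bounded second derivative, such that $|T(s)|\le|s|$ for all $s$ and $T(s)=s$ for $|s|\le1$. Fix $0<\eta<1$. Under $Q$, take independent vectors
\[
h\sim\CN(u,\eta\eps^2I/n),\qquad h'\sim\CN(r,\eta\eps^2I/n),\qquad g\sim\CN(0,2W+\eps I/n).
\]
Let $\Pi$ be the same law with $u=r=0$ and $W=0$. By \eqref{eq:KL}, $\KL(Q\|\Pi)\le Cn/\eta$. With $\phi$ and $\rho$ evaluated at $(z_j+h_j,\,z_j+h_j-h_j')$, put
\[
F_j(h,h',g)=\phi\,\chi_j(\rho,g)-T(\ell_j(h')).
\]
Then $|F_j|\le4$. Parts (i) and (iv) of Lemma \ref{le:test} give
\[
|\E_QF_j-(\Gamma_j-T(\ell_j))|\le C\eta\eps^2 .
\]

To bound the variance term, let $A_j=|h_j|+|h_j'|$. Lemma \ref{le:test}(iii) gives $|z_j|(|\phi|+|\ell_j(h')|)\le CA_j$. The linear part of $\phi$ at $h_j=h_j'=0$ is $\ell_j(h')$. If $A_j\le\sqrt\theta/2$, then $|\ell_j(h')|\le1$, and Lemma \ref{le:test}(iv) gives $|\phi-\ell_j(h')|\le CA_j^2/b_j$. Together with Lemma \ref{le:test}(ii), these bounds imply in all cases that
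\[
|z_j||F_j|\le CA_j\min\{1,\,A_j+|g_j|^2+\eps\}.
\]
Put $B_j=|u_j|+|r_j|+\eps$. Taking Gaussian moments,
\[
\av{|z_j|^2\E_QF_j^2}\le C\av{B_j^2\min\{1,B_j+W_j\}^2}=o(\eps^2).
\]
The last step uses Lemma \ref{le:limit}(ii), since $B_j+W_j>\sqrt\eps$ for at most $C\sqrt\eps\,m$ indices.

Apply Lemma \ref{le:pac} with $\beta=\eta^{-2}$ and $t=n$, and use \eqref{eq:mass}. Outside an event of probability $e^{-n}$,
\begin{equation}\label{eq:noise1}
\av{w_j(\Gamma_j-T(\ell_j))}\le C\eta\eps^2+o(\eps^2),
\end{equation}
where $C$ does not depend on $\eta$.

\emph{Step 4: removing the truncation.} We have $|\ell_j|\le C\sqrt n\,\eps$. For each $\lambda\in\{1,2,4,\dots\}$ below this bound, apply Lemma \ref{le:pac} with $\beta=1$, $t=\log n$ and
\[
F_j(h')=\one_{|\ell_j(h')|>\lambda/2},\qquad Q=\CN(r,\eps\lambda^{3/2}I/n),\qquad\Pi=\CN(0,\eps\lambda^{3/2}I/n).
\]
The total failure probability is $O(\log n/n)$, and $\KL(Q\|\Pi)/N\le C\eps^3\lambda^{-3/2}$.

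Under $Q$, the variable $\ell_j(h')-\ell_j$ is a centered real Gaussian with variance at most $C\eps\lambda^{3/2}$. Symmetry and Markov's inequality for the sixth moment give
\[
\tfrac12\one_{|\ell_j|>\lambda}\le\E_QF_j\le\one_{|\ell_j|>\lambda/4}+C\eps^3\lambda^{-3/2}.
\]
Counts are nonnegative, so $|w_j|\le w_j+2|z_j|^2$. It follows that
\[
\av{|w_j|\one_{|\ell_j|>\lambda}}\le C\av{|z_j|^2\one_{|\ell_j|>\lambda/4}}+C\eps^3\lambda^{-3/2}+C\frac{\log n}N .
\]
Multiply by $\lambda$ and sum over the dyadic levels. This gives
\begin{equation}\label{eq:noise2}
\av{|w_j|\,|T(\ell_j)-\ell_j|}\le C\av{|z_j|^2\ell_j^2\one_{|\ell_j|>1/4}}+C\eps^3=o(\eps^2).
\end{equation}
For the last step, note that $|z_j\ell_j|\le|r_j|$ and that $|\ell_j|>1/4$ for at most $C\eps^2m$ indices, and use Lemma \ref{le:limit}(ii).

\emph{Step 5: conclusion.} Insert \eqref{eq:lin}--\eqref{eq:noise2} into \eqref{eq:mid}. We obtain
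\[
\frac{\mu_1}2\norm r^2=\mu_1\re\big(r^*(Pu-r/2-u_\star)\big)\le C\eta\eps^2+o(\eps^2).
\]
Let $\eta\to0$ and then $K_0\to\infty$. This proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{th:gauss}}
We work on $\G_{R_0}$ and on the event of Lemma \ref{le:bright}. The case $K=0$ of that lemma gives
\begin{equation}\label{eq:upper}
\av{|z_j|^2|v_j|^2}\le C\norm v^2\qquad\text{for all }v\in\C^n .
\end{equation}

\emph{Part (i).} Put $\eps_t=\sqrt{(n+t)/N}$ and $S=\av{w_jz_ja_j}$. We first show that, with probability at least $1-3e^{-t}$,
\begin{equation}\label{eq:gnoise}
\norm S\le C\eps_t,\qquad|\av{w_jV_j}|\le C\eps_t\big(\av{V_j^2}^{1/2}+\tr V\big)\quad\text{for all }V\succeq0 .
\end{equation}
Use Lemma \ref{le:pac} three times, with $\Pi=\CN(0,I/n)$ and $\beta=\eps_t$. For the first bound, take $F_j(g)=\re(\bar z_jg_j)$ and $Q=\CN(v,I/n)$ with $\norm v=1$. For the second, rescale $V$ so that the bracket equals one, and take $F_j(g)=\pm(|g_j|^2-\alpha_j)$ and $Q=\CN(0,V+I/n)$. In each case $\KL(Q\|\Pi)\le n$ and $\av{\E_QF_j^2}\le C$. This proves \eqref{eq:gnoise}.

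Now put $u=PHx_0$, $s=x_0^*Hx_0$ and $W=P\hat XP\succeq0$. Each of $\norm u$, $|s|$ and $\tr W$ is at most $\tau$, and
\begin{equation}\label{eq:gdec}
H_j=2\re(\bar z_ju_j)+s|z_j|^2+W_j .
\end{equation}
Lemma \ref{le:inj} gives $\tau^2\le C\av{H_j^2}$, and then \eqref{eq:upper} gives $\av{W_j^2}\le C\av{H_j^2}$. Since $X_0$ is feasible,
\[
\av{H_j^2}\le2\av{w_jH_j}\le6\tau\norm S+2\av{w_jW_j}\le C\eps_t\av{H_j^2}^{1/2}.
\]
Thus $\tau+\av{H_j^2}^{1/2}\le C\eps_t$. With \eqref{eq:eig}, this proves (i).

\emph{Part (ii).} As before, it suffices to consider a regular sequence that satisfies the bound of Lemma \ref{le:bright}, with $L/\log n\to\infty$, $\eps\to0$ and $\|x_0\|_\infty\to0$. We work on the event \eqref{eq:gnoise} with $t=n$. Put $u_\star=PS$ and $r=u-u_\star$. By Lemma \ref{le:limit} and \eqref{eq:upper},
\[
\E\norm{u_\star}^2=\frac1N\av{|z_j|^2(n\alpha_j-|z_j|^2)}=(1+o(1))\eps^2 .
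\]
The vector $u_\star$ is Gaussian, and \eqref{eq:upper} gives $\E|a_j^*u_\star|^2\le C\eps^2$. Hence
\begin{equation}\label{eq:four}
\E\norm{u_\star}^4+\E\av{|a_j^*u_\star|^4}\le C\eps^4 .
\end{equation}

By the optimality conditions, there is $\lambda\ge0$ such that
\[
G=\av{(H_j-w_j)a_ja_j^*}+\lambda I\succeq0,\qquad G\hat X=0 .
\]
Here $\lambda=0$ unless the trace constraint is imposed and active. In that case $\lambda=-\langle(H_j-w_j)\hat X_j\rangle\le C\eps$, by \eqref{eq:gnoise} with $V=\hat X$ and by $\langle\hat X_j^2\rangle\le C$.

Since $\hat Xx_0=(1+s)x_0+u$, we have $(1+s)Gx_0=-Gu$. Positivity of $G$ gives
\[
(1+s)\re(r^*Gx_0)=-u^*Gu+\re(u_\star^*Gu)\le\tfrac14u_\star^*Gu_\star .
\]
The right side is $O(\eps^3)$ in probability, by Cauchy--Schwarz, \eqref{eq:four}, and \eqref{eq:gnoise} with $V=u_\star u_\star^*$. As $r\perp x_0$ and $s\to0$, we conclude that
\begin{equation}\label{eq:gscore}
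\av{H_j\re(\bar z_jr_j)}\le\re(r^*u_\star)+o(\eps^2)\quad\text{in probability}.
\end{equation}

We evaluate the left side on the event $\norm{u_\star}\le K_0\eps$, for a fixed large $K_0$. Apply Lemma \ref{le:decouple} with $\omega=1$ to $(u,r,W,s)/\eps$, using \eqref{eq:gdec}. It remains to control the set $J=\{j:\psi_j<1\}$. For every integer $K'\ge1$, Lemma \ref{le:bright} gives
\[
\av{|z_j|^2|r_j|^2\one_{j\in J}}\le K'^2\av{|r_j|^2\one_{j\in J}}+\big(Ce^{-cK'^2}+o(1)\big)\norm r^2 .
\]
Use $\av{H_j^2}\le C\eps^2$, Cauchy--Schwarz and Lemma \ref{le:limit}(ii), and let $K\to\infty$ and then $K'\to\infty$. The left side of \eqref{eq:gscore} is therefore $\re(r^*u)+o(\eps^2)$.

It follows that $\norm r/\eps\to0$ in probability. By \eqref{eq:eig}, \eqref{eq:four} and the tail bound in (i), we get $\E\dist^2(\hat x,x_0)=(1+o(1))\eps^2$. Finally, $\eps^2=\sigma^2/L$. \qed

\subsection{Proof of Theorem \ref{th:lower}}
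We use the van Trees method \cite{GL} on the unit sphere of $\C^n$. As in \cite{GM}, only the trace of the Fisher information is needed. Integrals below are taken with respect to the uniform probability measure.

Let $\psi(x)=\min\{1,(2-2\|x\|_\infty/\gamma)_+\}$, and draw $x$ from the density $\pi=\psi^2/\int\psi^2$. A uniform vector has $\|x\|_\infty>\gamma/2$ with probability at most $ne^{-\gamma^2(n-1)/4}\le1/2$. So $\int\psi^2\ge1/2$, and
\[
\E\norm{\nabla\log\pi}^2\le32/\gamma^2\le4n .
\]
By symmetry, $\E xx^*=I/n$.

Let $p(Y|x)$ be the likelihood. In model (i), the mean $\lambda_j=|c_j^*x+e_j|^2$ satisfies $\norm{\nabla\lambda_j}^2\le4\lambda_j\norm{c_j}^2$. Hence $\E\norm{\nabla\log p}^2\le4nN$. In model (ii),
\[
\E\norm{\nabla\log p}^2\le\frac4{\sigma^2}\sum_j\norm{c_j}^2\,\E|c_j^*x|^2\le4nN .
\]
The score has conditional mean zero, so in both models $\E\norm{\nabla\log(p\pi)}^2\le4n(N+1)$.

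Let $v=v(Y)$ be a unit vector whose complex span contains $\tilde x$, and put $F=|v^*x|^2$. Then $\dist^2(\tilde x,x)\ge1-F$. For fixed $Y$, the function $F-1/n$ is a spherical harmonic of degree two, with Laplace eigenvalue $-4n$. Also $\norm{\nabla F}^2=4F(1-F)$. Write $\varrho=\E(1-F)$. Integration by parts in $x$ and Cauchy--Schwarz give
\[
4n\Big(1-\frac1n-\varrho\Big)=\E\big[\nabla F\cdot\nabla\log(p\pi)\big]\le4\sqrt{\varrho\,n(N+1)} .
\]
If $\varrho>1-1/n$, there is nothing to prove. Otherwise, squaring gives $n-2-2n\varrho\le\varrho(N+1)$, which is the claim. \qed

\section{Discussions}\label{sec:disc}
For signals without a dominant entry, coded diffraction followed by one convex program loses nothing to leading order. Three restrictions remain.

First, our proof needs $\theta>0$. The limit $n/N$ is reached by letting $\theta$ tend to zero slowly, and the unshifted likelihood is not covered. Second, the rates hold for all admissible signals, but the exact constants are proved only when $\|x_0\|_\infty$ is small. The thresholds $C_\delta$ come from compactness and are not explicit. Third, we have not determined whether a number of masks independent of $n$ suffices for the conclusion of Theorem \ref{th:sharp} at a fixed, well-spread signal.

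The proofs use only that the vectors $f_k$ are orthogonal and have entries of modulus one. They apply unchanged to the two-dimensional Fourier transform and to Hadamard transforms.

\appendix
\section{Proof of auxiliary lemmas}\label{sec:app}

\begin{proof}[Proof of Lemma \ref{le:law}]
The matrix $\av{a_ja_j^*}$ is diagonal, with entries $L^{-1}\sum_l|d_l(t)|^2$. By Hoeffding's inequality, the first condition in $\G_R$ fails with probability at most $n^{-10}/2$. For the second condition we use a sequential entropy argument in the spirit of Marton \cite{Mar}.

\emph{Step 1: conditioning on failure.} The function
\[
\Phi(u)=\av{e^{\ii\re u_j}}-\E e^{\ii\re a^*u}
\]
is $2M$-Lipschitz. Round the real and imaginary parts of $u$ toward zero to multiples of $1/(8MR\sqrt n)$. It then suffices to prove $|\Phi|\le1/(2R)$ on the grid points of norm at most $R$. On this grid, each coordinate and the norm take at most $n^{C_1}$ values.

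Suppose that the bound fails with probability greater than $n^{-10}/2$. On the failure event, select the first violating grid point $u$ in some fixed order. List its coordinates as $u(t_1),\dots,u(t_n)$ in order of decreasing modulus, and put $s_i=(t_i,u(t_i))$. Let $\gamma>0$ be a small constant. Call the pairs $s_i$ with $|u(t_i)|>\gamma$ the \emph{head}; there are at most $R^2/\gamma^2$ of them.

By the pigeonhole principle, there is an event $E$ with $\PP(E)\ge n^{-C_2}$ on which the head and $\norm u$ are constant and $\re(\lambda\Phi(u))\ge1/(3R)$ for one fixed $\lambda\in\{\pm1,\pm\ii\}$. The constants $C_1,C_2$, and $C_3$ below, depend only on $R,\gamma,M$. Let $\E'$ denote expectation conditional on $E$. Then
\begin{equation}\label{eq:bad}
|\E'\Phi(u)|\ge1/(3R).
\end{equation}

\emph{Step 2: an entropy bound.} Let $\xi_i=(d_l(t_i))_{l\le L}$, and let $\nu_L$ be the law of $L$ independent copies of $d$. Under the conditioned measure, reveal $s_1,\xi_1,s_2,\xi_2,\dots$ in this order.

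Before conditioning, the mask entries at any fixed distinct positions are independent. Hence the joint density of $(s_1,\xi_1,\dots,s_i,\xi_i)$, with respect to counting measures and copies of $\nu_L$, is at most $1/\PP(E)$. Write this density as $\prod_{r\le i}p_rq_r$. Here $p_r$ is the conditional probability of $s_r$ and $q_r$ is the conditional density of $\xi_r$, each given everything revealed before it. Almost sur, for every $i$,
\[
\sum_{r\le i}\log(p_rq_r)\le C_2\log n .
\]
Summation by parts against the decreasing weights $|u(t_i)|^2$ gives
\[
\sum_i|u(t_i)|^2\log q_i\le R^2C_2\log n+R^2\max_i\log(1/p_i).
\]
Each $s_i$ takes at most $n^{1+C_1}$ values, so $\E'(1/p_i)\le n^{1+C_1}$. By Jensen's inequality, the maximum has mean at most $(2+C_1)\log n$.

Given the past and $s_i$, the mean of $\log q_i$ is the relative entropy of the conditional law of $\xi_i$ with respect to $\nu_L$. Let $v_{l,i}$ be the total variation distance between the corresponding conditional law of $d_l(t_i)$ and the law of $d$. Relative entropy with respect to a product measure dominates the sum of the marginal relative entropies. By Pinsker's inequality, it is therefore at least $2\sum_lv_{l,i}^2$. Since $u(t_i)$ is part of $s_i$, we obtain
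\begin{equation}\label{eq:tv}
\frac1L\sum_l\E'\sum_i|u(t_i)|^2v_{l,i}^2\le\frac{C_3\log n}L=:\eta^2 .
\end{equation}

\emph{Step 3: removing the drift.} The conditional mean $e_{l,i}$ of $d_l(t_i)$ satisfies $|e_{l,i}|\le2Mv_{l,i}$. Put $\tilde d_{l,i}=d_l(t_i)-e_{l,i}$. Parseval's identity gives
\[
\frac1n\sum_k\Big|\sum_i\overline{e_{l,i}f_k(t_i)}\,u(t_i)\Big|^2=\sum_i|e_{l,i}|^2|u(t_i)|^2 .
\]
By \eqref{eq:tv}, replacing every $d_l(t_i)$ by $\tilde d_{l,i}$ changes $\E'\av{e^{\ii\re u_j}}$ by at most $2M\eta$.

\emph{Step 4: telescoping.} Fix $(k,l)$, and put
\[
c_i=\overline{f_k(t_i)}u(t_i),\qquad Z_i=\exp\big(\ii\re(\overline{\tilde d_{l,i}}\,c_i)\big).
\]
Both $\tilde d_{l,i}$ and $d$ are centered. The function $e^{\ii s}-1-\ii s$ has modulus at most $s^2/2$ and derivative of modulus at most $|s|$. Hence the mean of $Z_i$, given the past and $s_i$, is within $C|c_i|^2v_{l,i}$ of $\varphi(c_i)$. From here on, $C$ depends only on $M$.

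Set $\psi_i=\varphi(c_i)$ in the head, and $\psi_i=e^{-|c_i|^2/4}$ otherwise. By \eqref{eq:cf}, $|\psi_i-\varphi(c_i)|\le C\gamma|c_i|^2$. The head and $\norm u$ are constant on $E$. Thus $\Psi_i=\prod_{r>i}\psi_r$ is determined by $s_1,\dots,s_i$, and $\Psi_0$ is constant. In the identity
\[
\prod_iZ_i-\Psi_0=\sum_i\Big(\prod_{r<i}Z_r\Big)\Psi_i\,(Z_i-\psi_i),
\]
the factor multiplying $Z_i-\psi_i$ is known before $\xi_i$ is revealed and has modulus at most one. Consequently
\[
\Big|\E'\prod_iZ_i-\Psi_0\Big|\le C\,\E'\sum_i|u(t_i)|^2(v_{l,i}+\gamma).
\]
Also $|\Psi_0-\prod_i\varphi(c_i)|\le CR^2\gamma$. The average of $\prod_i\varphi(c_i)$ over $k$ is the population term in $\Phi(u)$.

Average over $(k,l)$, and use \eqref{eq:tv} with Cauchy--Schwarz. This gives $|\E'\Phi(u)|\le C(R\eta+R^2\gamma)$. Choosing $\gamma$ small and then $L/\log n$ large contradicts \eqref{eq:bad}.
\end{proof}

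\begin{proof}[Proof of Lemma \ref{le:bright}]
Every point of the unit disk is the midpoint of two points of the unit circle. Choosing one of them at random, independently for each entry, gives masks $d_l'$ with $|d_l'(t)|=1$ and $\E[d_l'\,|\,d_l]=d_l/M$. Let $a_j'=\diag(d_l')f_k$. By Jensen's inequality,
\begin{equation}\label{eq:dil}
a_ja_j^*\preceq M^2\,\E\big[a_j'a_j'^*\,\big|\,\{d_l\}\big].
\end{equation}

Fix $K$, and put $\pi_j=|z_j|^2\one_{|z_j|\ge K}$ and $Q_l=n^{-1}\sum_k\pi_ja_j'a_j'^*$. For each $l$, the vectors $a_j'/\sqrt n$ form an orthonormal basis. Therefore
\[
e^{c_1Q_l}=I+\frac1n\sum_k(e^{c_1\pi_j}-1)a_j'a_j'^* .
\]
For a unit vector $v$, both $z_j$ and $a_j'^*v$ are sub-Gaussian with bounded constants. If $c_1>0$ is small, Cauchy--Schwarz gives $\E e^{c_1Q_l}\preceq(1+Ce^{-cK^2})I$.

For independent Hermitian $n\times n$ matrices one has $\E\tr\exp(\sum_lA_l)\le n\prod_l\|\E e^{A_l}\|$ \cite{AW}. Combining this with \eqref{eq:dil} and Jensen's inequality yields
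\[
\E\exp\big(c_1M^{-2}L\,\|\av{\pi_ja_ja_j^*}\|\big)\le n\exp\big(CLe^{-cK^2}\big).
\]
Apply Markov's inequality and a union bound over the integers $0\le K\le M\sqrt n$. For larger $K$ the matrix is zero.
\end{proof}

\end{document}
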